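# Sharp conditions for clustering by Gaussian kernel principal component analysis with arbitrary sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when kernel principal component analysis (KPCA) with the Gaussian kernel clusters high-dimensional data consistently. Two explicit conditions are shown to be sufficient and, apart from the boundary case of one inequality, necessary. The result holds for any fixed number of classes and any relation between the sample size and the dimension. It allows arbitrary covariance matrices and needs only moments of order $4+\varepsilon$. It also identifies the optimal order of the scale parameter for proportional, well-conditioned covariance matrices.

*AMS subject classifications:* primary 62H25; secondary 62H30.

*Keywords:* HDLSS; Kernel PCA; PC score; Phase transition; Scale parameter.

## 1. Introduction

Principal component (PC) scores are a standard means of finding clusters, and their high-dimensional theory has grown up in separate regimes. For high-dimension, low-sample-size (HDLSS) data, Yata and Aoshima [14] proved consistency of the linear PC scores. Nakayama, Yata and Aoshima [9] treated the KPCA of Schölkopf et al. [11] with the Gaussian kernel. They gave sufficient conditions for a fixed sample size $n$, and left open both $n\to\infty$ and the case of four or more classes.

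For $n$ proportional to the dimension $d$, El Karoui [6] linearized kernel matrices by Taylor expansion. In that regime, Couillet and Benaych-Georges [5] described the eigenvectors of the kernel Laplacian for normal mixtures with bounded covariance matrices and a scale parameter of order $d$. Amini and Razaee [2] and Zhang et al. [15] bounded the misclassification rate for Lipschitz kernels. Lin et al. [8] gave sufficient conditions for exact recovery with sums of Gaussian kernels. Ndaoud [10] and Abbe et al. [1] obtained sharp thresholds for the linear kernel in isotropic normal mixtures. We know of no matching necessary and sufficient conditions for the Gaussian KPCA that hold across these regimes. This paper supplies them.

Let $k\ge2$ be fixed. The population $\Pi_a$, $a\in\{1,\dots,k\}$, has mean $\mu_a\in\mathbb R^d$ and covariance matrix $\Sigma_a$, and $\Sigma_1$ has the smallest trace. We observe independent vectors $x_1,\dots,x_n$, of which $n_a$ come from $\Pi_a$. Write $[j]$ for the class of $x_j$ and $\eta_a=n_a/n$. All these quantities may depend on $d$, and limits are taken as $d\to\infty$.

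For a nonrandom $\gamma>0$, let
$$K=\big(\exp(-\|x_i-x_j\|^2/\gamma)\big)_{i,j},\qquad P_n=I_n-1_n1_n^\top/n,\qquad K_0=P_nKP_n .$$
Let $\hat u_1,\dots,\hat u_{n-1}$ be orthonormal eigenvectors of $K_0$ in $1_n^\perp$, ordered by decreasing eigenvalue. The $i$th PC score of $x_j$ is $s_{ij}=\sqrt n\,\hat u_{ij}$.

Let $\mathcal U$ consist of the vectors in $1_n^\perp$ that are constant on each class, and $\mathcal Q$ of the vectors that sum to zero on each class. Their orthogonal projections satisfy $U+Q=P_n$. We call the $i$th PC score *consistent* if $\|Q\hat u_i\|=o_P(1)$, that is, if its within-class variance vanishes. If the first $k-1$ scores are consistent, they asymptotically span $\mathcal U$. All but $o_P(n)$ of the score vectors then gather at $k$ separated points, one for each class.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm, and put
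$$\tau=\max_a\|\Sigma_a\|_F,\qquad \lambda=\max_a\|\Sigma_a\|,\qquad \mu_{ab}=\mu_a-\mu_b .$$
The symbols $\lesssim$ and $\asymp$ hide constants independent of $d$.

Section 2 recalls the theorem of [9] and shows why it does not extend as it stands. Section 3 contains the main theorem. Section 4 specializes it to two classes and treats the choice of $\gamma$. The proofs are in the appendices.

## 2. Motivations

### 2.1. The theorem for a fixed sample size

Define
$$\beta_a=e^{-\{\mathrm{tr}\Sigma_a-\mathrm{tr}\Sigma_1\}/\gamma},\qquad \kappa_{ab}=e^{-\|\mu_{ab}\|^2/\gamma},\qquad \sigma_a=1-\beta_a^2,\qquad \sigma=\max_a\sigma_a .$$
For $k=2$, put $\Delta_\mu=\|\mu_{12}\|^2$, $\Delta_\Sigma=\mathrm{tr}\Sigma_2-\mathrm{tr}\Sigma_1$ and $\Delta_\kappa=1+\beta_2^2-2\beta_2\kappa_{12}$. Theorem 2 of [9] assumes that $n$ is fixed and, with the labels used there, that for $a\in\{1,2\}$:

- **(A-i)** $\mathrm{Var}(\|x-\mu_a\|^2)=O(\mathrm{tr}\,\Sigma_a^2)$ for $x\in\Pi_a$;
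- **(A-v)** $\Delta_\mu+\Delta_\Sigma=O(\gamma)$;
- **(A-vi)** $\mathrm{tr}\,\Sigma_a^2+\mu_{12}^\top\Sigma_a\mu_{12}=o(\gamma^2\Delta_\kappa^2)$;
- **(A-vii)** $\limsup\sigma/(n_1\Delta_\kappa)<1$ if $n_2\ge2$.

Its main conclusion is that, with a suitable choice of sign,
$$s_{1j}=\begin{cases}\sqrt{n_2/n_1}+o_P(1),&[j]=1,\\ -\sqrt{n_1/n_2}+o_P(1),&[j]=2.\end{cases}\tag{1}$$
When $n$ grows, we read (1) as saying that the probability of an error above any fixed level tends to zero uniformly in $j$.

### 2.2. What changes when the sample size grows

These four conditions do not imply (1) when $n\to\infty$. Let $x=\mu_a+\xi g$, where $g\sim\mathcal N_d(0,I_d)$ and, independently, $\xi=0$ with probability $1/d$ and $\xi=1$ otherwise. Take $n_1=n_2=d^2$ and $\gamma=\Delta_\mu=d^{3/4}$. All four conditions hold.

About $d$ observations in each class equal their class mean. With probability tending to one, every pair involving some other observation has squared distance at least $d/4$. Up to $o_P(1)$ in norm, $K-I_n$ is therefore supported on about $2d$ indices. Its norm is $O_P(d)$, and the contrast between the two groups of coincident points has a Rayleigh quotient of order $d$. A unit vector of $\mathcal U$ has Rayleigh quotient $O_P(1)$. Hence (1) fails, and some further distributional structure is needed.

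Two other effects occur even for normal data. Averaging over the sample reduces the noise, so (A-vi) asks too much. On the other hand, fluctuations of $\|x_j-\mu_{[j]}\|^2$ create an eigenvalue that competes with the signal, and (A-vii) does not account for it.

## 3. Kernel PCA for $k$ classes

### 3.1. Signal and noise

We work under three standing conditions, in which $p>2$ and $L\ge1$ are constants.

- **(C-i)** $\Pi_a$ is the law of $\mu_a+\Gamma_az$, where $\Gamma_a\Gamma_a^\top=\Sigma_a$. The coordinates of $z$ are independent with mean zero and variance one, and they satisfy $\mathrm E|z_l|^{2p}\le L$ and $\mathrm Ez_l^4-1-(\mathrm Ez_l^3)^2\ge1/L$.
- **(C-ii)** $n_a\ge\max(2,n/L)$ for every $a$.
- **(C-iii)** $0<\tau=o(\gamma)$.

The length and law of $z$ may depend on $a$. The last inequality in (C-i) keeps $z_l$ away from two-point laws, and normal populations satisfy (C-i). Condition (C-iii) is implied by (A-vi), because $\Delta_\kappa\le2$. It allows $\gamma=o(\mathrm{tr}\Sigma_1)$, in which case the off-diagonal entries of $K$ are typically exponentially small.

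Put $\kappa=e^{-\mathrm{tr}\Sigma_1/\gamma}$. The matrix
$$H=\kappa^{-2}\{K_0-(1-\kappa^2)P_n\}$$
has the same ordered eigenvectors in $1_n^\perp$ as $K_0$. We measure the separation of the classes by
$$D_{ab}=(\beta_a-\beta_b)^2+2\beta_a\beta_b(1-\kappa_{ab})+\frac{2\|\Sigma_a-\Sigma_b\|_F^2}{\gamma^2},\qquad D=\max_{a,b}D_{ab},$$
and assume $D>0$ throughout. Let
$$S=\mathrm{diag}(\sigma_{[j]}),\qquad \widetilde H=P_n\big\{S-\tfrac12(D_{[i][j]})_{i,j}\big\}P_n .$$
This matrix preserves $\mathcal U$ and $\mathcal Q$, and it acts as $S$ on $\mathcal Q$. Denote its eigenvalues on $\mathcal U$ by $\ell_1\ge\dots\ge\ell_{k-1}$, with orthonormal eigenvectors $u_1,\dots,u_{k-1}$.

The noise enters through two numbers. The first is
$$R=\frac1{\gamma^2}\Big\{\max_{a,b,c}\kappa_{ab}\,\mu_{ab}^\top\Sigma_c\mu_{ab}+\Big(\sigma^2+\frac1n\Big)\tau^2\Big\}.$$
For the second, let $\Omega_a$ be the covariance matrix under $\Pi_a$ of the $(d+1)$-vector
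$$\big(\sqrt{2/\gamma}\,(x-\mu_a),\ -\|x-\mu_a\|^2/\gamma\big),$$
and define
$$f(y)=\Big\|\sum_a\frac{n_a\Omega_a}{y-\sigma_a}\Big\|,\qquad \ell_*=\inf\{y>\sigma:f(y)\le1\}.$$
For a normal population, $\Omega_a=\mathrm{diag}(2\Sigma_a/\gamma,\ 2\,\mathrm{tr}\Sigma_a^2/\gamma^2)$.

The next lemma shows that $R$ governs the coupling between $\mathcal U$ and $\mathcal Q$, while $\ell_*$ is the top of the noise spectrum. Put $N=nD+\ell_*+\sqrt n\,\tau/\gamma$.

**Lemma 1.** *Assume (C-i) to (C-iii).*

*(a) $\|H\|=O_P(N)$.*

*(b) $\|QHU\|=o_P(N)$ if and only if $n\sqrt R=o(N)$.*

*(c) If $n\sqrt R=o(N)$, then $\|U(H-\widetilde H)U\|=o_P(N)$, and the largest eigenvalue of $QHQ$ on $\mathcal Q$ is $\ell_*+o_P(N)$.*

### 3.2. Consistency of the PC scores

**Theorem 1.** *Assume (C-i) to (C-iii). The sample size may be bounded or may grow at any rate.*

*(a) Let $m\le k-1$. The first $m$ PC scores are consistent if*
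$$R=o(D^2)\qquad\text{and}\qquad\liminf\frac{\ell_m-\ell_*}{\ell_1}>0.\tag{2}$$
*If, in addition, $i\le m$ and $|\ell_i-\ell_{i'}|\gtrsim\ell_1$ for all $i'\ne i$, then $|\hat u_i^\top u_i|=1+o_P(1)$.*

*(b) Conversely, if the first $k-1$ PC scores are consistent, then*
$$R=o(D^2)\qquad\text{and}\qquad\liminf\frac{\ell_{k-1}-\ell_*}{\ell_1}\ge0 .$$
*Moreover, $\ell_*\lesssim nD$.*

For bounded $n$, sufficiency needs no independence of coordinates.

**Proposition 1.** *Let $n$ be bounded, with all $n_a\ge1$. Assume (A-i) for each class, (C-iii) and $R=o(D^2)$. Then $\|H-\widetilde H\|=o_P(D)$. Theorem 1(a) holds with $\ell_*$ replaced by $\max(\{0\}\cup\{\sigma_a:n_a\ge2\})$.*

**Remark 1.** For $k=2$ we have $D\ge\Delta_\kappa$, $\ell_1=\eta_1(n_2D+\sigma)$ and $\ell_1-\sigma=\eta_2(n_1D-\sigma)$. Thus (A-i), (A-vi) and (A-vii) imply all the hypotheses of Proposition 1, including the gap condition. This recovers (1) for fixed $n$ and shows that (A-v) is superfluous. The other assertion of [9, Theorem 2], on the scores $2,\dots,n_2$, follows from the same approximation, because $\widetilde H$ acts as $S$ on $\mathcal Q$.

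**Remark 2.** Contributions from the means, the traces and the covariance shapes were identified in the proportional regime by Couillet and Benaych-Georges [5], as was the noise term from the norms. Our expansion follows the Taylor method of [5, 6]. What is new is an error bound with no logarithmic loss, valid for every $n$ and every $\gamma$ in (C-iii), together with the lower bound that gives necessity.

## 4. Kernel PCA for two classes

### 4.1. The first PC score

**Corollary 1.** *Let $k=2$ and assume (C-i) to (C-iii). Then (1) holds if*
$$\max_a\frac{\kappa_{12}\,\mu_{12}^\top\Sigma_a\mu_{12}+(\sigma^2+1/n)\,\mathrm{tr}\,\Sigma_a^2}{\gamma^2D^2}\to0,\qquad \limsup\frac{\ell_*}{\eta_1(n_2D+\sigma)}<1 .\tag{3}$$
*Conversely, (1) implies (3) with "$<1$" replaced by "$\le1$".*

This answers the question in [9, Remark 7]. Compared with (A-vi), the term $\mathrm{tr}\,\Sigma_a^2$ gains the factor $\sigma^2+1/n$, and that factor cannot be improved.

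For example, take $\Pi_a=\mathcal N_d(\mu_a,I_d)$, $n_1=n_2=d$, $\gamma=d^{2/3}$ and $\Delta_\mu=cd^{1/3}$. Then $D\sim2cd^{-1/3}$, $R\asymp1/d$ and $\ell_*/\ell_1\to4/c$. So (1) holds for $c>4$ and fails for $c<4$. Condition (A-vi) would require $\Delta_\mu/d^{1/2}\to\infty$.

### 4.2. Classes with equal means and equal traces

Here $\Delta_\kappa=0$, and all expected squared distances between distinct observations coincide. The approximating matrices of [8, 9] then carry no class information. Specially designed kernels were proposed for this problem in [4, 7]. The ordinary Gaussian kernel also succeeds, in its second score.

**Proposition 2.** *Let $\Pi_1$ and $\Pi_2$ be normal, with $\Delta_\mu=\Delta_\Sigma=0$ and $\|\Sigma_1-\Sigma_2\|_F\gtrsim\tau$. Assume (C-ii), (C-iii) and $\gamma=o(\min\{\sqrt n\,\tau,\ \tau^2/\lambda\})$. Then $\hat u_1^\top u_1=o_P(1)$ and $|\hat u_2^\top u_1|=1+o_P(1)$.*

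Such a $\gamma$ exists whenever $\lambda=o(\tau)$ and $n\to\infty$, however slowly.

### 4.3. The optimal order of $\gamma$

Put
$$\gamma_0=\min(d,\sqrt{nd}),\qquad \psi=\frac{\Delta_\mu}{1+\sqrt{d/n}}+\frac{\Delta_\Sigma^2}{d}.$$

**Proposition 3.** *Let $k=2$ and $n\to\infty$, and assume (C-i) and (C-ii). Suppose that $\Sigma_1$ and $\Sigma_2$ are proportional, with all eigenvalues in $[1/L,L]$.*

*(a) If $\gamma\asymp\gamma_0$ and $\psi\to\infty$, then (1) holds.*

*(b) If (1) holds for some $\gamma$ satisfying (C-iii), then $\psi\to\infty$. Furthermore, $\psi\gtrsim\gamma/\gamma_0$ when $\Delta_\mu=0$, and $\psi\gtrsim\gamma_0/\gamma$ when $\Delta_\Sigma=0$.*

Thus $\gamma_0$, which involves no unknown parameter, succeeds whenever any $\gamma$ in (C-iii) does. No other order in that range has this property. In particular, the customary choice $\gamma\asymp d$ is suboptimal when $n=o(d)$. The denominator $1+\sqrt{d/n}$ agrees with the optimal order for isotropic normal location mixtures [10].

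## 5. Conclusion

Consistency of the Gaussian KPCA is decided by two comparisons: $R$ with $D^2$, and the signal eigenvalues with $\ell_*$.

Three questions remain outside our results. Theorem 1 does not decide the case in which the lower limit of $(\ell_{k-1}-\ell_*)/\ell_1$ is zero. For $k\ge3$, this includes configurations where both $\ell_{k-1}$ and $\ell_*$ are $o(\ell_1)$. We do not treat $\gamma=O(\tau)$. Finally, for growing $n$, consistency allows $o_P(n)$ misclassified points, so it is weaker than the exact recovery studied in [1, 8].

## Appendix A. Auxiliary results

In this appendix, $z$ has independent coordinates satisfying the bounds in (C-i). Put
$$e_j=x_j-\mu_{[j]},\qquad q_j=\|e_j\|^2-\mathrm{tr}\Sigma_{[j]},\qquad W=(e_i^\top e_j)_{i,j}-\mathrm{diag}(\mathrm{tr}\Sigma_{[j]}).$$

**Lemma A.1.** *For symmetric $B$, let $\pi=z^\top Bz-\mathrm{tr}B+b^\top z$. Then*
$$\|\pi\|_{L^p}\asymp\|\pi\|_{L^2}\asymp\|B\|_F+\|b\|,\qquad \|b^\top z\|_{L^{2p}}\lesssim\|b\| .$$
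*Consequently, for symmetric $G$ and $i\ne j$,*
$$\|e_j^\top Ge_j-\mathrm{tr}(G\Sigma_{[j]})\|_{L^p}\lesssim\|G\Sigma_{[j]}\|_F,\qquad\|e_i^\top e_j\|_{L^{2p}}\lesssim\tau.\tag{A.1}$$

**Proof.** The linear bound is Rosenthal's inequality. Lemma B.26 of [3] gives $\mathrm E|z^\top Bz-\mathrm{tr}B|^p\le C(p,L)\|B\|_F^p$. For the lower bound,
$$\mathrm E\pi^2=2\sum_{l\ne l'}B_{ll'}^2+\sum_l\mathrm{Var}(B_{ll}z_l^2+b_lz_l).$$
The covariance matrix of $(z_l,z_l^2)$ has bounded trace and determinant at least $1/L$, so its least eigenvalue is bounded below.

The first bound in (A.1) uses $\|\Gamma_a^\top G\Gamma_a\|_F\le\|G\Sigma_a\|_F$. For the second, condition on $e_i$ to get $\|e_i^\top e_j\|_{L^{2p}}^2\lesssim\|e_i^\top\Sigma_{[j]}e_i\|_{L^p}\lesssim\tau^2$. ∎

The next lemma controls the normalized kernel without exponential moments of $z$.

**Lemma A.2.** *If $\Lambda=\Gamma^\top\Gamma$ satisfies $\|\Lambda\|_F\le1/32$, then for every $b$,*
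$$\mathrm E\,e^{-\|\Gamma z+b\|^2/2}\le C(L)\,e^{-\mathrm{tr}\Lambda/2}.$$

**Proof.** Let $g$ be a standard normal vector, let $\xi=\Gamma^\top g$, and let $\varphi_l$ be the characteristic function of $z_l$. Since $e^{-\|v\|^2/2}=\mathrm Ee^{\mathrm ig^\top v}$, the left side is at most $\mathrm E\prod_l|\varphi_l(\xi_l)|$. With an independent copy $z_l'$,
$$|\varphi_l(t)|^2=\mathrm E\cos\{t(z_l-z_l')\}\le\min(1,\,1-t^2+Lt^4)\le e^{-t^2+\theta(t)^2},$$
where $\theta(t)=\min(|t|,\sqrt L\,t^2)$. Put $\Theta=\{\sum_l\theta(\xi_l)^2\}^{1/2}$. By the Cauchy–Schwarz inequality,
$$\mathrm E\prod_l|\varphi_l(\xi_l)|\le\big(\mathrm Ee^{-\|\xi\|^2}\big)^{1/2}\big(\mathrm Ee^{\Theta^2}\big)^{1/2}.$$

The first expectation on the right equals $\det(I+2\Lambda)^{-1/2}\le\exp(-\mathrm{tr}\Lambda+\|\Lambda\|_F^2)$. For the second, note that $\mathrm E\Theta^2\le3L\|\Lambda\|_F^2$. As $\theta$ is 2-Lipschitz, $\Theta$ is a $2\|\Lambda\|^{1/2}$-Lipschitz function of $g$. Gaussian concentration gives $\Pr(\Theta>\mathrm E\Theta+t)\le e^{-4t^2}$. Therefore $\mathrm Ee^{\Theta^2}\le2e^{2(\mathrm E\Theta)^2}\le C(L)$. ∎

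We also use Theorem 1.1 of Srivastava and Vershynin [12]. Let $y_i\in\mathbb R^r$ be independent with $\mathrm Ey_iy_i^\top=I_r$. Suppose that, for some $C_0,\eta>0$ and every orthogonal projection $G$,
$$\Pr(\|Gy_i\|^2>t)\le C_0t^{-1-\eta}\quad\text{for }t>C_0\,\mathrm{rank}\,G.\tag{A.2}$$
Their theorem states that, for $\epsilon\in(0,1)$,
$$\mathrm E\Big\|\frac1m\sum_{i=1}^my_iy_i^\top-I_r\Big\|\le\epsilon\quad\text{whenever } m\ge C(C_0,\eta)\,\epsilon^{-2-2/\eta}\,r.\tag{A.3}$$

Condition (A.2) holds with $\eta=p/2-1$ for $y=Oz$, where $O$ has orthonormal rows. It also holds for $y=(Oz,\pi)$, where $\pi$ is as in Lemma A.1, has variance one and is uncorrelated with $Oz$. Indeed, $\|Gy\|^2\le2z^\top Bz+2\pi^2$ with $0\preceq B\preceq I$ and $\mathrm{tr}B\le\mathrm{rank}\,G$. For $t>8\,\mathrm{rank}\,G$, Lemma A.1 and Markov's inequality bound the probability by a constant times $(\mathrm{rank}\,G)^{p/2}t^{-p}+t^{-p/2}\lesssim t^{-p/2}$.

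**Lemma A.3.** *Under (C-i), $\mathrm E\|W\|\lesssim n\lambda+\sqrt n\,\tau$.*

**Proof.** Let $Z$ have at most $n$ independent columns distributed as $z$. If $\mathrm{rank}\,G\le n$, then
$$\mathrm E\|GZ\|^2\lesssim n\|G\|^2 .\tag{A.4}$$
To see this, write $G=G'O$ with $\|G'\|=\|G\|$, append columns to $Z$ until there are $Cn$ of them, and apply (A.3). A bound of this type is due to Vershynin [13].

For general $G$, split the ordered singular values into consecutive groups of $n$. This gives $G^\top G=\sum_lG_l^\top G_l$ with $n\|G_{l+1}\|^2\le\|G_l\|_F^2$. Hence
$$\mathrm E\|GZ\|^2\lesssim n\|G\|^2+\|G\|_F^2.\tag{A.5}$$

The diagonal of $W$ has expected norm at most $(\sum_j\mathrm Eq_j^2)^{1/2}\lesssim\sqrt n\,\tau$. By the usual decoupling identity, the off-diagonal part is four times the average, over all subsets $I$, of the restriction of $W$ to $I\times I^c$. Each restriction has at most $k^2$ blocks of the form $Z^\top\Gamma_a^\top\Gamma_bZ'$, with $Z$ and $Z'$ independent. Apply (A.4) given $Z'$, and then (A.5):
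$$\mathrm E\|Z^\top\Gamma_a^\top\Gamma_bZ'\|^2\lesssim n\,\mathrm E\|\Gamma_a^\top\Gamma_bZ'\|^2\lesssim n(n\lambda^2+\tau^2).\qquad∎$$

## Appendix B. Proofs

We begin with some deterministic facts. Let $v_{ab}\in\mathcal U$ be the unit contrast between classes $a$ and $b$. Then
$$v_{ab}^\top\widetilde Hv_{ab}=\frac{n_an_bD_{ab}+n_b\sigma_a+n_a\sigma_b}{n_a+n_b}.$$
Since $\sigma_1=0$ and $\|\widetilde H\|\le nD+\sigma$, it follows that
$$\ell_1\asymp nD+\sigma,\qquad\ell_{k-1}\le nD+(1-1/L)\sigma.\tag{B.1}$$
Put $\omega=\max_a\|\Omega_a\|$. The definition of $\ell_*$ gives $\max(\sigma,n_a\|\Omega_a\|)\le\ell_*\le\sigma+n\omega$. With Lemma A.1, this yields
$$\ell_*\asymp\sigma+n\omega,\qquad\omega\asymp\lambda/\gamma+\tau^2/\gamma^2.\tag{B.2}$$

Except in the proof of Proposition 3, we rescale and translate the data so that $\gamma=2$ and $\mu_1=0$. This changes none of $H,\widetilde H,D,R,\ell_*,N$, and (C-iii) becomes $\tau\to0$. It suffices to prove each implication along a subsequence of an arbitrary subsequence, so we pass to subsequences freely. For matrices, $o_P$ and $O_P$ refer to the spectral norm.

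Define $A_{ij}=K_{ij}/\kappa^2$ for $i\ne j$ and $A_{jj}=1$, so that $H=P_nAP_n$. Put $w_j=\kappa^{-1}e^{-\|x_j\|^2/2}$. Apply Lemma A.2 with $\Gamma=\sqrt r(\Gamma_a,-\Gamma_b)$ and with $\Gamma=\sqrt r\,\Gamma_a$. For every fixed $r\ge1$ and all large $d$, we obtain
$$\mathrm EA_{ij}^r\lesssim1,\qquad\mathrm Ew_j^r\lesssim1.\tag{B.3}$$

Let $\bar A=(\beta_{[i]}\beta_{[j]}\kappa_{[i][j]})_{i,j}+S$. It has unit diagonal, and $P_n\bar AP_n=\widetilde H+O(n\tau^2)$. For $i\ne j$,
$$\log(A_{ij}/\bar A_{ij})=-\mu_{[i][j]}^\top(e_i-e_j)-(q_i+q_j)/2+e_i^\top e_j.\tag{B.4}$$
The right side is $o_P(1+\|\mu_{[i][j]}\|)$. If $\|\mu_{[i][j]}\|$ is bounded, the ratio tends to one. If it diverges, both entries tend to zero. In either case,
$$A_{ij}-\bar A_{ij}=o_P(1).\tag{B.5}$$

The case $D\to0$ needs a finer expansion. Let $h_a=-\log\beta_a$ and $\nu_a=(\mu_a,-h_a)$. Let $\varepsilon_j=(e_j,-q_j/2)$, which has covariance matrix $\Omega_{[j]}$. Denote by $M$ and $\mathcal E$ the matrices with columns $\nu_{[j]}$ and $\varepsilon_j$, and put $q=(q_j)$.

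**Lemma B.1.** *Assume (C-i) to (C-iii) and $D\to0$. Then*
$$H=\widetilde H+P_n\big(M^\top\mathcal E+\mathcal E^\top M+W+qq^\top/4\big)P_n+o_P(N).$$

**Proof.** Since $\beta_1=1$ and $D\to0$, all $\beta_a$ and $\kappa_{ab}$ tend to one. Hence
$$D_{ab}=\|\nu_a-\nu_b\|^2+\tfrac12\|\Sigma_a-\Sigma_b\|_F^2+o(D),\qquad\|\nu_a\|^2\lesssim D.\tag{B.6}$$
Put $\rho^2=D+\lambda+\tau^2$. Then $\rho\to0$, and (B.2) gives $n\rho^2+\sqrt n\,\tau\lesssim N$.

Let $B=(x_i^\top x_j)_{i,j}-\mathrm{diag}(\mathrm{tr}\Sigma_{[j]})$, and let $B^\circ$ be its off-diagonal part. The entries of $B-W$ have $L^{2p}$ norm $O(\rho^2)$. So Lemma A.3 gives $\|B^\circ\|\le2\|B\|=O_P(N)$. As $A_{ij}=w_iw_je^{x_i^\top x_j}$ for $i\ne j$,
$$A=ww^\top+\mathrm{diag}(1-w_j^2)+\mathrm{diag}(w)B^\circ\mathrm{diag}(w)+J,\tag{B.7}$$
where $J_{jj}=0$ and $J_{ij}=w_iw_j(e^{x_i^\top x_j}-1-x_i^\top x_j)$.

We treat the four terms in turn. Below, $\vartheta$ denotes an intermediate value from Taylor's theorem. In each use it tends to one in probability and has bounded moments of all orders by (B.3). It therefore tends to one in every $L^r$. Since $p>2$, Hölder's inequality gives $\|(\vartheta-1)Y\|_{L^2}=o(\|Y\|_{L^p})$ for any $Y$.

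*First term.* Let $g_j=-h_{[j]}-q_j/2$. Then $\|g_j\|_{L^p}\lesssim\rho$ and $\|\log w_j-g_j\|_{L^p}\lesssim\rho^2$. We have $w_j-1=\vartheta\log w_j$ with $\vartheta$ between $1$ and $w_j$, so $\|w_j-1-g_j\|_{L^2}=o(\rho)$. Because $P_n1_n=0$,
$$P_nww^\top P_n=P_ngg^\top P_n+o_P(n\rho^2).$$

*Second term.* We have $w_j^2=\beta_{[j]}^2e^{-B_{jj}}$. Hence $1-w_j^2=\sigma_{[j]}+\vartheta B_{jj}$, with $\vartheta$ between $\beta_{[j]}^2$ and $w_j^2$. Also $\|B_{jj}\|_{L^p}\lesssim\tau+\rho^2$. A Frobenius bound gives
$$\mathrm{diag}(1-w_j^2)=S+(B-B^\circ)+o_P\{\sqrt n(\tau+\rho^2)\}.$$

*Third term.* We show that it equals $B^\circ+o_P(N)$. Fix $\delta\in(0,1)$ and let $\chi_j=1\{|w_j-1|>\delta\}$. Markov's inequality for $\log w_j$ gives $\mathrm E\chi_j=O(\rho^p)$. By (B.3) and Hölder's inequality,
$$\mathrm E\{\chi_j(1+w_j)^4\}=o(\rho^2).\tag{B.8}$$
On the indices with $\chi_j=0$, the principal submatrix of $\mathrm{diag}(w)B^\circ\mathrm{diag}(w)-B^\circ$ has norm at most $3\delta\|B^\circ\|$. The other entries have expected sum of squares at most
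$$2\sum_{i\ne j}\mathrm E\{\chi_i(1+w_i)^2(1+w_j)^2(x_i^\top x_j)^2\}.\tag{B.9}$$

Let $G=\mathrm Ex_jx_j^\top$. Both $\|G\|$ and $\mathrm{tr}(G\Sigma_{[i]})$ are $O(\rho^2)$. The Cauchy–Schwarz inequality and Lemma A.1 give
$$\mathrm E\{(1+w_j)^2(x_i^\top x_j)^2\mid x_i\}\lesssim x_i^\top Gx_i\lesssim\rho^2+|e_i^\top Ge_i-\mathrm{tr}(G\Sigma_{[i]})| .$$
By (A.1), the last term has $L^2$ norm $O(\rho^3)$. With (B.8) and the Cauchy–Schwarz inequality, each summand in (B.9) is $o(\rho^4)$. The total error is thus at most $3\delta\|B^\circ\|+o_P(n\rho^2)$, and $\delta$ is arbitrary.

*Fourth term.* We have $J_{ij}=\vartheta(x_i^\top x_j)^2/2$, with $\vartheta$ between $w_iw_j$ and $A_{ij}$. By (A.1), $\|J_{ij}-(e_i^\top e_j)^2/2\|_{L^2}=o(\rho^2)$. Define
$$T=\big(\mathrm{tr}(\Sigma_{[i]}\Sigma_{[j]})\big)_{i,j},\qquad V_{ij}=(e_i^\top e_j)^2-T_{ij}\ \ (i\ne j),\qquad V_{jj}=0 .$$
The diagonal of $T$ is $O(\tau^2)=o(N)$, so $J=(T+V)/2+o_P(N)$.

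We claim that $V=o_P(N)$. Note that $\|V_{ij}\|_{L^p}\lesssim\tau^2$. If $n$ is bounded or $\lambda\gtrsim\tau$, then $n\tau\lesssim N$, and $\|V\|_F=O_P(n\tau^2)$ suffices. We may therefore assume $n\to\infty$ and $\lambda=o(\tau)$.

Let $\phi(e_i)$ have unit $L^2$ norm. By (A.1) and duality,
$$\|\mathrm E\{\phi(e_i)e_ie_i^\top\}-(\mathrm E\phi)\Sigma_{[i]}\|_F\lesssim\lambda .$$
Since $(e_i^\top e_j)^2=\mathrm{tr}(e_ie_i^\top e_je_j^\top)$, we get $|\mathrm E\{\phi(e_i)\phi'(e_j)V_{ij}\}|\lesssim\lambda\tau$ for any two such functions. Thus the integral operator with kernel $V_{ij}$ has norm $o(\tau^2)$.

Put $V'_{ij}=V_{ij}1\{|V_{ij}|\le n^{1/8}\tau^2\}$. As $p>2$, $\|V_{ij}-V'_{ij}\|_{L^2}=o(\tau^2)$, and so $V-V'=o_P(n\tau^2)$. The operator with kernel $V'_{ij}$ has norm $o(\tau^2)$ and Hilbert–Schmidt norm $O(\tau^2)$.

In the expansion of $\mathrm E\,\mathrm{tr}(V'^4)$, a term with four distinct indices is the trace of a product of four such operators, and so is $o(\tau^8)$. Each of the other $O(n^3)$ terms is at most $n^{1/2}\tau^8$. Hence $\mathrm E\|V'\|^4=o(n^4\tau^8)$, which proves the claim.

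Substituting the four expansions into (B.7) gives
$$H=P_n(S+gg^\top+B+T/2)P_n+o_P(N).$$
Since $(x_j,g_j)=\nu_{[j]}+\varepsilon_j$,
$$gg^\top+B=M^\top M+M^\top\mathcal E+\mathcal E^\top M+W+qq^\top/4 .$$
Finally, $P_n(S+M^\top M+T/2)P_n=\widetilde H+o(nD)$ by (B.6). ∎

**Proof of Lemma 1.** Suppose first that $D$ is bounded away from zero. Then $N\asymp n$, $R\lesssim\lambda+\tau^2\to0$ and $\ell_*=\sigma+o(n)$. By (B.3), the convergence (B.5) holds in $L^2$. Hence $H=\widetilde H+o_P(n)$, and all three assertions follow. From now on let $D\to0$, so that Lemma B.1 applies.

(a) We have $\mathrm E\|M^\top\mathcal E\|_F^2\lesssim n^2D\omega\lesssim N^2$ and $\mathrm E\|q\|^2\lesssim n\tau^2\lesssim N$. Lemma A.3 bounds $W$, and $\|\widetilde H\|\le N$.

(b) Note that $MQ=0$, $Q\widetilde HU=0$ and $qq^\top U=O_P(\sqrt n\,\tau^2)=o_P(N)$. Therefore
$$QHU=\Xi+o_P(N),\qquad\Xi=Q(\mathcal E^\top M+W)U .$$
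We first show that
$$\mathrm E\|\Xi\|_F^2\asymp n^2R.\tag{B.10}$$
For a unit vector $v\in\mathcal U$, write $\Xi v=Q(\alpha+\alpha'+\alpha'')$, where
$$\alpha_i=\varepsilon_i^\top Mv,\qquad\alpha'_i=v_iq_i,\qquad\alpha''_i=\sum_{j\ne i}v_je_i^\top e_j .$$
The variables $e_i^\top e_j$, $i<j$, are uncorrelated with each other and with every function of a single observation. In particular,
$$\mathrm E\|Wv\|^2=\mathrm E\|\alpha'+\alpha''\|^2\lesssim n\tau^2.\tag{B.11}$$

Next, $\mathrm E\|Q\alpha\|^2=\sum_c(n_c-1)(Mv)^\top\Omega_cMv$. The vector $Mv$ is a combination of the differences $\nu_a-\nu_b$ with coefficients $O(\sqrt n)$. Also, $Mv_{ab}$ is a multiple of $\nu_a-\nu_b$ with coefficient of exact order $\sqrt n$. Using Lemma A.1 and $\max_{a,b}|h_a-h_b|\asymp\sigma$, we obtain
$$\sup_v\mathrm E\|Q\alpha\|^2\asymp n^2\Big(\max_{a,b,c}\mu_{ab}^\top\Sigma_c\mu_{ab}+\sigma^2\tau^2\Big).\tag{B.12}$$
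This proves the upper bound in (B.10).

For the lower bound, choose $c$ with $\|\Sigma_c\|_F=\tau$, and let $v=v_{cb}$ for some $b\ne c$. Its value $\bar v$ on class $c$ satisfies $\bar v^2\asymp1/n$. By orthogonality,
$$\mathrm E\|\Xi v\|^2=\mathrm E\|Q(\alpha+\alpha')\|^2+\mathrm E\|Q\alpha''\|^2 .$$
The pairs within class $c$ contribute $(n_c-1)(n_c-2)\bar v^2\tau^2$ to the last term. This is of order $n\tau^2$ if $n_c\ge3$. If $n_c=2$, then $n\le2L$, and the coefficient of $q_i$ in $\alpha_i+\alpha'_i$ is $\bar v+o(1)$ on class $c$. Lemma A.1 then bounds the first term below by a constant times $\tau^2$.

In both cases $\mathrm E\|\Xi\|_F^2\gtrsim n\tau^2$. The triangle inequality and (B.11) now give $\sup_v\mathrm E\|Q\alpha\|^2\lesssim\mathrm E\|\Xi\|_F^2$. With (B.12), this proves (B.10).

Markov's inequality gives the "if" part of (b). For the converse, each entry of $\Xi$ is a centered polynomial of degree at most two in the independent coordinates of all the observations. Lemma A.1 and Minkowski's inequality show that $Y=\|\Xi\|_F^2$ satisfies $\|Y\|_{L^{p/2}}\lesssim\mathrm EY$. As in the Paley–Zygmund inequality,
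$$\mathrm EY/2\le\|Y\|_{L^{p/2}}\Pr(Y\ge\mathrm EY/2)^{1-2/p}.$$
Since $\mathrm{rank}\,\Xi\le k-1$, we have $\|\Xi\|\gtrsim n\sqrt R$ with probability bounded away from zero. This proves the "only if" part.

(c) Now $\sqrt n\,\tau=o(N)$, and hence $\omega\lesssim\tau=o(N)$. So $\mathrm E\|U\mathcal E^\top MU\|_F^2\lesssim nD\omega=o(N^2)$. Together with (B.11) and the bound on $qq^\top U$, this gives the first assertion.

For the second, put $\lambda_0=(\tau N)^{1/2}n^{-3/4}$. Then $\tau/\sqrt n=o(\lambda_0)$ and $n\lambda_0=o(N)$. Let $F$ project onto the span of all eigenvectors of $\Sigma_1,\dots,\Sigma_k$ with eigenvalues above $\lambda_0$. Its rank $r$ satisfies $r\le k\tau^2/\lambda_0^2=o(n)$. Moreover,
$$\|(I-F)\Sigma_a(I-F)\|\le\lambda_0,\qquad\mathrm{tr}(F\Sigma_a)\le\sqrt r\,\tau=o(N).$$
Let $Z$ have columns $\zeta_j=(Fe_j,-q_j/2)$. Lemma A.3, applied to the vectors $(I-F)e_j$, gives $W+qq^\top/4=Z^\top Z+o_P(N)$. Hence
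$$QHQ=Q(S+Z^\top Z)Q+o_P(N).\tag{B.13}$$

Write $Q=\sum_aQ_a$, where $Q_a$ centers class $a$. We claim that
$$ZQ_aZ^\top=n_a\Omega_a+o_P(N).\tag{B.14}$$
The covariance matrix $\Omega_a'$ of $\zeta_j$ in class $a$ satisfies
$$\mathrm{tr}\,\Omega'_a=o(N),\qquad\|\Omega_a-\Omega_a'\|\le\lambda_0+2\sqrt{\lambda_0\omega}=o(N/n).$$
This proves (B.14) when $n$ is bounded, and the claim is trivial if $\Sigma_a=0$.

Otherwise let $n\to\infty$. Let the rows of $O$ be an orthonormal basis of the row space of $F\Gamma_a$. Let $\pi$ be the standardized residual of $q_j$ after linear regression on $Oz$, which is nondegenerate by Lemma A.1. Then $\zeta_j$ is a linear image of $(Oz,\pi)$, whose dimension is at most $r+1=o(n_a)$. By (A.3),
$$\sum_{[j]=a}\zeta_j\zeta_j^\top=n_a\Omega'_a+o_P(n\omega).$$
Centering subtracts a matrix with expected norm $\mathrm{tr}\,\Omega_a'=o(N)$. This proves (B.14).

Let $\hat\ell$ be the largest eigenvalue of $Q(S+Z^\top Z)Q$. Then $\hat\ell\ge\sigma$, because all $n_a\ge2$. For $y>\sigma$,
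$$\hat\ell\le y\iff\hat f(y):=\Big\|\sum_a\frac{ZQ_aZ^\top}{y-\sigma_a}\Big\|\le1 .$$
Fix $\delta\in(0,1)$. By (B.14), $\hat f(y)=f(y)+o_P(1)$ for $y\ge\sigma+\delta N$. The function $yf(y)$ is nonincreasing. Therefore $f(y)\le\ell_*/y$ for $y>\ell_*$, and $f(y)\ge\ell_*/y$ for $\sigma<y<\ell_*$.

Since $\ell_*\le N$, we get $f(\ell_*+\delta N)\le1/(1+\delta)$. So $\hat\ell\le\ell_*+\delta N$ with probability tending to one. If $\ell_*\ge\sigma+2\delta N$, then $f(\ell_*-\delta N)\ge1+\delta$, and so $\hat\ell>\ell_*-\delta N$ with probability tending to one. If not, $\hat\ell\ge\sigma>\ell_*-2\delta N$. Thus $\hat\ell=\ell_*+o_P(N)$, and (B.13) completes the proof. ∎

**Proof of Theorem 1.** Let $\hat\ell_i$ be the eigenvalue of $H$ belonging to $\hat u_i$.

(a) By (2) and (B.1), $N\asymp\ell_1$ and $n\sqrt R=o(N)$. Lemma 1 gives
$$H=H'+o_P(\ell_1),\qquad H'=U\widetilde HU+QHQ .$$
For some $c>0$, with probability tending to one, the spectrum of $H'$ on $\mathcal Q$ lies below $\ell_m-c\ell_1$. Weyl's inequality gives $\hat\ell_i=\ell_i+o_P(\ell_1)$ for $i\le m$. Consequently $\|(H'-\ell_iI_n)\hat u_i\|=o_P(\ell_1)$. Projecting onto $\mathcal Q$ gives $\|Q\hat u_i\|=o_P(1)$. Projecting onto each $u_{i'}$ with $i'\ne i$ gives the last assertion.

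(b) Let $\hat U=\sum_{i<k}\hat u_i\hat u_i^\top$. Then $\|\hat U-U\|_F^2=2\sum_{i<k}\|Q\hat u_i\|^2=o_P(1)$. Since $(P_n-\hat U)H\hat U=0$, Lemma 1(a) gives $QHU=o_P(N)$. By Lemma 1(b), $n\sqrt R=o(N)$.

Uniformly over unit vectors $v\in\mathcal U$ and $v'\in\mathcal Q$, we also have
$$v^\top Hv\ge\hat\ell_{k-1}-o_P(N),\qquad v'^\top Hv'\le\hat\ell_{k-1}+o_P(N).$$
Lemma 1(c) now gives $\ell_*\le\ell_{k-1}+o(N)$. By (B.1) and $\sigma\le\ell_*$, it follows that $\ell_*\le LnD+o(N)$. As $N\le nD+\ell_*+n\sqrt R$, we conclude that $N\asymp nD\asymp\ell_1$. All three assertions follow. ∎

**Proof of Proposition 1.** Statements (B.4) and (B.5) need only (A-i) and (C-iii). If $D$ is bounded away from zero, (B.5) gives $A-\bar A=o_P(D)$. If $D\to0$, then all $\kappa_{ab}\to1$. Since $n$ is bounded, the right side of (B.4) is then $O_P(\sqrt R)=o_P(D)$, with the same conclusion.

Also $\tau^2\lesssim R=o(D)$, so $H=\widetilde H+o_P(D)$. The eigenvalues of $\widetilde H$ on $\mathcal Q$ are the $\sigma_a$ with $n_a\ge2$. The proof of Theorem 1(a) applies with $H'=\widetilde H$. ∎

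**Proof of Corollary 1.** Condition (3) is (2) for $k=2$, and the limits in (1) are the entries of $\sqrt n\,u_1$. Under (3), Theorem 1 gives $\|\hat u_1-u_1\|=o_P(1)$ when the sign is chosen so that $\hat u_1^\top u_1\ge0$.

Let $\mathcal G$ be the event that $\hat\ell_1$ is simple and $\hat u_1^\top u_1\ne0$. It has probability tending to one and is invariant under permutations within classes. By exchangeability,
$$\mathrm E\{(s_{1j}-\sqrt n\,u_{1j})^21_{\mathcal G}\}\le L\,\mathrm E\|\hat u_1-u_1\|^2\to0 ,$$
which gives (1).

Conversely, assume (1) and fix $\delta>0$. All but $o_P(n)$ indices satisfy $|s_{1j}-\sqrt n\,u_{1j}|\le\delta$. The numbers $\sqrt n\,u_{1j}$ are bounded, so the Cauchy–Schwarz inequality gives $\hat u_1^\top u_1\ge1-\delta-o_P(1)$. The first score is therefore consistent, and Theorem 1(b) applies. ∎

**Proof of Proposition 2.** With $\gamma=2$, the hypotheses give $D\asymp\tau^2\to0$ and $\lambda+\tau/\sqrt n=o(\tau^2)$. Hence $n\to\infty$ and $N\asymp n\tau^2$. Also $M=0$, $S=0$ and $\|(I_n-Q)q\|=O_P(\tau)$. Lemmas B.1 and A.3 yield
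$$H=\ell_1u_1u_1^\top+(Qq)(Qq)^\top/4+o_P(N).$$
The two rank-one terms are orthogonal. By the law of large numbers, the second has eigenvalue
$$\tfrac12(n_1\mathrm{tr}\Sigma_1^2+n_2\mathrm{tr}\Sigma_2^2)+o_P(N).$$
Since $\mathrm{tr}(\Sigma_1\Sigma_2)\ge0$,
$$N\asymp\ell_1=\tfrac12n\eta_1\eta_2\|\Sigma_1-\Sigma_2\|_F^2\le\tfrac12(\eta_2n_1\mathrm{tr}\Sigma_1^2+\eta_1n_2\mathrm{tr}\Sigma_2^2).$$
Thus, with probability tending to one, $\ell_1$ is the second eigenvalue of the rank-two matrix, with gaps of order $N$ on both sides. The Davis–Kahan theorem gives the result. ∎

**Proof of Proposition 3.** We use the original scale. Under (C-iii), the hypotheses give $\|\Sigma_1-\Sigma_2\|_F^2\asymp\Delta_\Sigma^2/d$ and
$$D\asymp\min\Big(1,\ \frac{\Delta_\mu}\gamma+\frac{\Delta_\Sigma^2}{\gamma^2}\Big),\qquad\omega\asymp\frac1\gamma+\frac d{\gamma^2},\qquad R\asymp\frac{\kappa_{12}\Delta_\mu+(\sigma^2+1/n)d}{\gamma^2}.$$
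Note also that $1+\sqrt{d/n}\asymp d/\gamma_0$.

(a) Put $t=d/\gamma_0^2=\max(1/d,1/n)$. Then $t\to0$, so (C-iii) holds. We have $D\asymp\min(1,t\psi)$, and hence $t=o(D)$. Since $\kappa_{12}\Delta_\mu/\gamma+\sigma^2\lesssim D$ and $\omega\lesssim t$,
$$R\lesssim Dt+t^2=o(D^2),\qquad\ell_*\lesssim1+nt\lesssim nt=o(nD).$$
Corollary 1 gives (1).

(b) By Theorem 1(b) and (B.2),
$$D\gtrsim\omega+\sqrt R\gtrsim\frac d{\gamma\gamma_0}+\frac d{\gamma^2}.$$
Setting $\Delta_\mu=0$ or $\Delta_\Sigma=0$ gives the two lower bounds on $\psi$.

Finally, suppose that $\psi$ is bounded along a subsequence. Then $\Delta_\mu+\Delta_\Sigma\lesssim\sqrt d=o(\gamma)$, so $\kappa_{12}\to1$ and $\sigma\asymp\Delta_\Sigma/\gamma$. Moreover, $\Delta_\mu^2\lesssim\Delta_\mu+d/n$ and $\Delta_\Sigma^4/\gamma^2\lesssim\sigma^2d$. Hence $D^2\lesssim R$, contrary to Theorem 1(b). ∎
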